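\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\FOE}{\textit{FoE}}
\newcommand{\FPL}{\textit{FPL}}
\newcommand{\foe}{^{\mathit{FoE}}}
\newcommand{\clr}{^{\mathit{clear}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\runin}[1]{\par\vspace{0.7ex}\noindent\textbf{#1}}

\begin{document}

\title{A Short Analysis of Follow or Explore}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of Poland and Hutter's regret bound for
``Follow or Explore'', a bandit algorithm for countably many experts,
growing losses, and an adaptive adversary. We count only the rounds in
which the perturbed leader is too far ahead to be overtaken. The proof
consists of (a) a tail estimate showing that such rounds are typical, (b)
an induction of a few lines, which covers the prior, the decreasing
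learning rate, and the arrival of new experts together, and (c) one
application of the Hoeffding--Azuma inequality. It needs no infeasible
algorithm, no smoothed potential, and no reduction to an oblivious
adversary. The resulting bound is at least as good as the original in
every term and holds under weaker assumptions. We also correct a misprint
in the original statement.

\medskip
\textbf{Keywords.} Expert advice, bandits, follow the perturbed leader,
adaptive adversary, countable expert classes.
\end{abstract}

\section{Introduction}

A learner who wants to compete with all computable strategies faces
infinitely many experts and sees only the loss of the one it follows. If
it hands over control for longer and longer periods, it must also cope
with growing losses. Poland and Hutter \cite{PH05} designed the algorithm
``Follow or Explore'' (\FOE) for this situation, building on Hannan's
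``Follow the Perturbed Leader'' (\FPL) \cite{Han57,KV05} and its bandit
version by McMahan and Blum \cite{MB04}. Their results on reactive
environments and universal learning rest on one regret bound,
\cite[Theorem~7]{PH05}.

That bound is proved by a chain of six lemmas. Following Kalai and Vempala
\cite{KV05}, the chain passes through an infeasible algorithm which knows
the current loss in advance. Its longest step compares this algorithm with
the best expert, and has separate arguments for the changing learning
rate, for experts that enter late, and for the adaptivity of the
adversary. Poland \cite{Pol05} simplified the treatment of adaptivity. The
infeasible algorithm remains in his proof, as it does in current
expositions of \FPL\ \cite{Har26}. The main alternative, developed for
bandits by Abernethy, Lee and Tewari \cite{ALT15}, bounds the second
derivatives of a smoothed potential.

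We take a more direct route. Call the perturbed leader \emph{clear} if no
single round can cost it the lead. That the leader is usually clear is an
observation going back to \cite{KV05}; in the terms of Devroye, Lugosi and
Neu \cite{DLN13}, the ``lead pack'' has one member. There the observation
bounds the number of leader changes, and the regret is still obtained
through the infeasible algorithm. We compare the clear leaders with the
experts directly. After a common shift of the perturbations, \emph{the
total estimated loss of the clear leaders never exceeds the score of any
expert}, whether that expert has entered or not. This holds on every run
of the game, and a single martingale completes the proof.

Section~\ref{sec:alg} recalls the algorithm and the theorem.
Section~\ref{sec:analysis} contains the entire proof.
Section~\ref{sec:dev} deals with the misprint and with convergence rates,
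and Section~\ref{sec:disc} compares the argument with earlier ones.

\section{The algorithm and its regret bound}\label{sec:alg}

\runin{Setup.} There are finitely or countably many experts $j$, with
weights $w^j>0$ satisfying $\sum_jw^j\le1$ and complexities
$k^j=-\ln w^j$. Expert $j$ is \emph{active} from time $\tau^j$ on. For the
algorithm to be defined, each set $S_t=\{j:\tau^j\le t\}$ must be finite
and nonempty. Loss bounds $B_t\ge0$, exploration rates $\gamma_t\in(0,1)$
and learning rates $\eta_1\ge\eta_2\ge\dots>0$ are fixed in advance.

In round $t$ the adversary, who may use the whole past, chooses losses
$\ell_t^j\in[0,B_t]$. The master then picks an expert $I_t$ using fresh
randomness, and suffers and observes $\ell_t\foe=\ell_t^{I_t}$. We write
$\E_t$ for expectation given everything that precedes the master's draws
in round $t$, including $\ell_t$. The subscripts $1{:}t$ and ${<}t$ denote
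sums over rounds. The \emph{regret} to expert $i$ is
$R_T^i=\ell\foe_{1:T}-\ell^i_{1:T}$.

\runin{Follow or Explore.} The algorithm is shown in Fig.~\ref{fig:foe}.
It uses the quantities
\[
u_t^j=\frac{w^j}{\sum_{m\in S_t}w^m}\quad(j\in S_t),\qquad
c_t=\frac1{\gamma_t\min_{j\in S_t}w^j}\ge1,\qquad \hat B_t=c_tB_t .
\]
Since $u_t^j\ge w^j$, its loss estimates satisfy
\begin{equation}\label{eq:est}
\E_t\hat\ell_t^j=\ell_t^j\quad\text{and}\quad
0\le\hat\ell_t^j\le c_t\ell_t\foe\le\hat B_t\qquad\text{for all }j\in S_t.
\end{equation}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.9\textwidth}
In round $t=1,2,\dots$
\begin{itemize}
\item With probability $\gamma_t$, \emph{explore}: draw $I_t$ from $u_t$.
\item Otherwise \emph{follow}: draw independent standard exponential
variables $q_t^j$, $j\in S_t$, and let
$I_t=\arg\min_{j\in S_t}\{\eta_t\hat\ell^j_{<t}+k^j-q_t^j\}$.
\item Play $I_t$ and record
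\[
\hat\ell_t^j=\begin{cases}
\hat B_t&\text{if }j\notin S_t,\\
\ell_t^j/(\gamma_tu_t^j)&\text{if the round explores and }j=I_t,\\
0&\text{otherwise.}\end{cases}
\]
\end{itemize}
\end{minipage}}
\caption{Follow or Explore, as defined in \cite{PH05}.}\label{fig:foe}
\end{figure}

\runin{The bound to be proved.} Suppose that $\tau^j$ is monotone in
$k^j$, and put
\[
C=\frac{k^i+1}{\eta_T}+\sum_{t<\tau^i}\hat B_t
+\sum_{t=1}^T\gamma_t\eta_t\hat B_t^2+\sum_{t=1}^T\gamma_tB_t .
\]
Theorem~7 of \cite{PH05} asserts, for each expert $i$, each $T\ge1$ and
each $\delta\in(0,1)$, that with probability at least $1-\delta$
\begin{equation}\label{eq:old1}
\textstyle R_T^i\le C+\sqrt{2\ln\frac4\delta}\,
\Big(\sqrt{\sum_{t=1}^T\hat B_t^2}+\sqrt{\sum_{t=1}^TB_t^2}\,\Big),
\end{equation}
and that the expected regret satisfies
\begin{equation}\label{eq:old2}
\textstyle \E R_T^i\le C+\sqrt{2\ln\frac4\delta\,\sum_{t=1}^T\hat B_t^2}
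+\frac\delta2\sum_{t=1}^T\hat B_t .
\end{equation}
The arXiv text has $\hat B_t$ in place of $\hat B_t^2$ under the roots.
This is a misprint. The square is present in \cite[Lemma~6]{PH05}, from
which the term is taken, and in the theorem for finite classes in the
earlier report \cite{PH05a}. Without the square, (\ref{eq:old1}) is false
(Proposition~\ref{prop:square}). Our result gives (\ref{eq:old2}) with or
without it.

\section{Analysis by clear leaders}\label{sec:analysis}

Let $q=(q^j)$ be a vector of independent standard exponential variables,
one for every expert. It takes no part in the game, and $\Prob_q$ and
$\E_q$ refer to $q$ alone, with the run of the game held fixed. Define the
\emph{handicap} and the \emph{score} of any expert $j$, active or not, by
\[
h^j=Z+k^j-q^j,\qquad s_t^j=\hat\ell^j_{<t}+\frac{h^j}{\eta_t},
\qquad\text{where } Z=\sup_m\,(q^m-k^m).
\]
The union bound gives $\Prob_q(Z>x)\le\sum_me^{-k^m-x}\le e^{-x}$ for
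$x\ge0$. So $Z$ is almost surely finite and $\E_qZ\le1=\E_qq^j$. Hence
\begin{equation}\label{eq:h}
h^j\ge0\qquad\text{and}\qquad\E_qh^j\le k^j .
\end{equation}

An active expert $j$ is the \emph{leader} in round $t$ if $s_t^j<s_t^m$
for all other active $m$. It is the \emph{clear leader} if
$s_t^j+\hat B_t<s_t^m$ for all other active $m$. Let $p_t^j$ and $\pi_t^j$
be the $\Prob_q$-probabilities of these two events. Both are functions of
$\hat\ell_{<t}$. As $Z$ cancels when scores are compared, $p_t$ is the
distribution of \FOE's choice when it follows. Put
\[
\hat\ell_t\clr=\sum_{j\in S_t}\pi_t^j\hat\ell_t^j .
\]
With $L$ standing for cumulative loss and $\lesssim$ for an inequality up
to additive terms, the plan is
\[
L\foe\ \lesssim\ \hat L\clr\ \lesssim\ \hat L^i\ \lesssim\ L^i .
\]
The middle step holds on every run. The outer steps hold in conditional
expectation, the last one by (\ref{eq:est}).

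\begin{lemma}\label{lem:often}
$\big[\E L\foe\lesssim\E\hat L\clr\big]$ In every round,
\[
\E_t\ell_t\foe\le\E_t\hat\ell_t\clr+(\gamma_t+\eta_t\hat B_t)B_t .
\]
\end{lemma}

\begin{proof}
Fix $j\in S_t$ and all $q^m$ with $m\ne j$. There is a threshold
$a\in[-\infty,\infty)$ such that $j$ is the leader iff $q^j>a$, and the
clear leader iff $q^j>a+\eta_t\hat B_t$. Since
$\Prob_q(q^j>x)=e^{-\max(x,0)}$, the second event has at least
$e^{-\eta_t\hat B_t}\ge1-\eta_t\hat B_t$ times the probability of the
first. Averaging over the $q^m$ gives
$p_t^j\le\pi_t^j+\eta_t\hat B_tp_t^j$. Therefore
\[
\E_t\ell_t\foe\le\gamma_tB_t+\sum_{j\in S_t}p_t^j\ell_t^j
\le(\gamma_t+\eta_t\hat B_t)B_t+\sum_{j\in S_t}\pi_t^j\ell_t^j ,
\]
and the last sum is $\E_t\hat\ell_t\clr$ by (\ref{eq:est}). \qed
\end{proof}

\begin{lemma}\label{lem:path}
$\big[\hat L\clr\lesssim\hat L^i\big]$ On every run, for all $i$ and $T$,
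\[
\hat\ell\clr_{1:T}\le\hat\ell^i_{1:T}+\frac{k^i}{\eta_T}.
\]
\end{lemma}

\begin{proof}
Fix $q$. Let $g_t=\hat\ell_t^J$ if round $t$ has a clear leader $J$, and
$g_t=0$ otherwise, so that $\E_qg_t=\hat\ell_t\clr$. We claim that
\[
g_{<t}\le s_t^j\ \text{ for all }j\qquad\Longrightarrow\qquad
g_{1:t}\le s_t^j+\hat\ell_t^j\ \text{ for all }j .
\]
This is immediate for those $j$ with $g_t\le\hat\ell_t^j$. If
$g_t>\hat\ell_t^j$, then there is a clear leader $J\ne j$, and $j$ is
active because $\hat\ell_t^j<\hat B_t$. Thus
$g_{1:t}\le s_t^J+\hat B_t<s_t^j$, which proves the claim.

As $h^j\ge0$ and $\eta_{t+1}\le\eta_t$, we have $0\le s_1^j$ and
$s_t^j+\hat\ell_t^j\le s_{t+1}^j$. So the claim applies to $t=1,2,\dots$
in turn and yields $g_{1:T}\le\hat\ell^i_{1:T}+h^i/\eta_T$. Now take
$\E_q$ and use (\ref{eq:h}). \qed
\end{proof}

The only result we quote is the Hoeffding--Azuma inequality
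\cite[Appendix~A]{CL06}. If each $X_t$ is determined by the end of round
$t$ and lies in a fixed interval of length $2b_t$, then with probability
at least $1-\delta$
\[
\textstyle\sum_{t=1}^T(X_t-\E_tX_t)\le
\sqrt{2\ln\frac1\delta\,\sum_{t=1}^Tb_t^2}.
\]

\begin{theorem}\label{th:main}
{\upshape[Regret of \FOE]} Let the adversary be adaptive and the entering
times arbitrary. For an expert $i$ and $T\ge1$, put
\[
D=\frac{k^i}{\eta_T}+\sum_{t<\tau^i}\hat B_t
+\sum_{t=1}^T(\gamma_t+\eta_t\hat B_t)B_t .
\]
Then $\E R_T^i\le D$. For each $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\textstyle R_T^i\le D+\sqrt{2\ln\frac1\delta\,\sum_{t=1}^T\hat B_t^2}.
\]
In particular, (\ref{eq:old1}) and (\ref{eq:old2}) hold.
\end{theorem}

\begin{proof}
Let $X_t=\ell_t\foe-\hat\ell_t\clr+\hat\ell_t^i$. Lemma~\ref{lem:path}
says that $\ell\foe_{1:T}\le X_{1:T}+k^i/\eta_T$. By Lemma~\ref{lem:often},
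(\ref{eq:est}), and $\hat\ell_t^i=\hat B_t$ for $t<\tau^i$,
\[
\E_tX_t\le\ell_t^i+\hat B_t\one_{t<\tau^i}+(\gamma_t+\eta_t\hat B_t)B_t .
\]
Together these give
\begin{equation}\label{eq:master}
R_T^i\le D+\sum_{t=1}^T(X_t-\E_tX_t).
\end{equation}
The sum has mean zero, so $\E R_T^i\le D$. By (\ref{eq:est}) we have
$0\le\hat\ell_t\clr\le c_t\ell_t\foe$, and hence
\[
B_t-\hat B_t\le(1-c_t)\ell_t\foe\le X_t\le B_t+\hat B_t .
\]
The Hoeffding--Azuma inequality with $b_t=\hat B_t$ gives the second
bound. Finally, $D\le C$ because $B_t\le\gamma_t\hat B_t$. \qed
\end{proof}

\section{The deviation term and convergence rates}\label{sec:dev}

The proof is complete, and this section only supplements it. We first show
that the misprint had to be corrected.

\begin{proposition}\label{prop:square}
If $\sum_t\hat B_t^2$ under the root is replaced by $\sum_t\hat B_t$, then
(\ref{eq:old1}) is false, even for two experts and an oblivious adversary.
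\end{proposition}

\begin{proof}
Take $w^1=w^2=\frac12$ and $\tau^1=\tau^2=1$. For large $n$, let $T=n^2$,
$B_t=n$ and $\gamma_t=1/n$, and let $\eta_t$ decrease within
$[n^{-5/2},2n^{-5/2}]$. Then $\hat B_t=2n^2$. Let $\ell_t=(n,n)$ for
$t\le n$ and $\ell_t=(0,n)$ afterwards, so that
$0\le R_T^1\le M:=n^3-n^2$.

Let $A$ be the event that the first $n$ rounds all explore expert 1. It
has probability $(2n)^{-n}$. Given $A$, for $n<t\le T$ we have
$\hat\ell^1_{<t}=2n^3$, while $\hat\ell^2_{<t}$ has mean at most $n^3$. By
Markov's inequality, $\hat\ell^2_{<t}\le\hat\ell^1_{<t}$ with conditional
probability at least $\frac12$. In that case \FOE\ plays expert 2 with
probability at least $\frac12$. Thus $\E[R_T^1\mid A]\ge M/4$, which
forces $\Prob(R_T^1\ge M/8\mid A)\ge\frac18$.

So $R_T^1\ge M/8$ with probability greater than $\delta:=(2n)^{-n}/9$. For
this $\delta$, the altered right-hand side of (\ref{eq:old1}) is
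$O(n^{5/2}\sqrt{\ln n})$, which is less than $M/8$ for large $n$. \qed
\end{proof}

A bound close to the printed one is nevertheless true, and
(\ref{eq:master}) gives it with little extra work. We apply it to the two
parameter settings of \cite[Corollary~8]{PH05}. Those settings leave the
first rounds without an active expert, so we let one expert of largest
weight enter at time 1.

\begin{corollary}\label{cor:rates}
$(i)$ In Theorem~\ref{th:main}, with probability at least $1-\delta$,
\[
\textstyle R_T^i\le D+\sqrt{12\ln\frac1\delta\,\sum_{t=1}^TB_t\hat B_t}
+4\ln\frac1\delta\,\max_{t\le T}\hat B_t .
\]
$(ii)$ Let $(\alpha,\beta)$ be $(8,0)$ or $(16,\frac1{16})$. Choose
$\gamma_t=t^{-1/4}$, $\eta_t=t^{-3/4}$, $B_t=t^\beta$ and, with the
exception just made, $\tau^j=\lceil(w^j)^{-\alpha}\rceil$. Then
\[
R_T^i\le O\big((w^i)^{-11\alpha/8}+k^iT^{3/4}+T^{3/4+\beta}\big)
\]
in expectation and with probability at least $1-T^{-2}$. The constant
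depends only on the largest weight. Hence $\limsup_TR_T^i/T\le0$ almost
surely.
\end{corollary}

\begin{proof}
$(i)$ Freedman's inequality \cite[Theorem~1.6]{Fre75} states that a sum of
martingale differences, bounded in absolute value by $K$ and with total
conditional variance at most $v$, reaches $a>0$ with probability at most
$\exp(-a^2/(2v+2Ka))$. Here $K=2\max_{t\le T}\hat B_t$. The variable
$Y_t=X_t-\hat B_t\one_{t<\tau^i}$ satisfies $|Y_t|\le2\hat B_t$ and, by
(\ref{eq:est}), $\E_t|Y_t|\le3B_t$. It has the same conditional variance
as $X_t$, so we may take $v=6\sum_{t\le T}B_t\hat B_t$. Apply the
inequality to (\ref{eq:master}) with
$a=\sqrt{2v\ln(1/\delta)}+2K\ln(1/\delta)$.

$(ii)$ Every active weight is at least $t^{-1/\alpha}\max_jw^j$, so
$\hat B_t=O(t^{3/8})$ in both settings. Insert this into $D$ and into
$(i)$, with $\delta=T^{-2}$. The Borel--Cantelli lemma gives the last
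assertion. \qed
\end{proof}

The rate proved in \cite[Corollary~8]{PH05} is $T^{7/8}\sqrt{\ln T}$ in
both settings. Improvements to $T^{3/4}$ and beyond are announced there,
with reference to \cite{Pol05}.

\section{Discussion}\label{sec:disc}

\runin{What is borrowed.} The tail ratio in Lemma~\ref{lem:often} is the
one used in \cite{KV05} and \cite[Theorem~4]{HP05}, and the bound on
$\E_qZ$ is \cite[Lemma~1]{HP05}. Evaluating the actual run with one
auxiliary perturbation is Poland's device \cite{Pol05}. The induction in
Lemma~\ref{lem:path} is a relative of the ``be the leader'' induction of
\cite{KV05}, and the maximum of $q^j-k^j$ over the active experts occurs
as a correction term in \cite[Lemma~5]{PH05}. Our contribution is the
invariant $g_{<t}\le s_t^j$ for all experts, and the use of the weights
$\pi_t$ in place of the infeasible algorithm.

\runin{What is saved.} In \cite{HP05,PH05,Pol05}, a changing learning rate
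is handled by adding the increments $(k-q)(1/\eta_t-1/\eta_{t-1})$ to the
losses, and then removing and bounding them. With nonnegative handicaps, a
smaller learning rate only raises the scores, so there is nothing to
bound. In \cite{PH05}, the induction runs over a minimum on a growing set
and needs its own argument when a newcomer takes the lead. Our invariant
already holds for an expert before it enters, so the order of entry is
irrelevant. The potential method \cite{ALT15} differentiates an expected
maximum twice and integrates a Bregman divergence. It is stated for a
fixed finite class, a fixed learning rate and expected regret, and would
need extending in all three respects to give Theorem~\ref{th:main}.

Moreover, $\pi_t$ is known before round $t$, unlike the choice of the
infeasible algorithm. So $\hat\ell_t\clr$ is linear in the estimates, and
a round without a clear leader costs only the true loss $B_t$. No second
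moment of the estimates enters the proof of Theorem~\ref{th:main}, and one
martingale accounts for the fluctuations of the master, the leader and the
expert.

\runin{Limits of the method.} The margin $\hat B_t$ is a worst-case bound
on the estimates, so the argument suits algorithms that keep them bounded
by explicit exploration. It does not give the $\sqrt T$ regret of the
\FPL\ variants that learn from every round \cite{Pol05,ALT15}.

\end{document}
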